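# How many scenarios make the mean–standard deviation model consistent with stochastic dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criterion $\mu-\lambda\sigma$ is known to respect second degree stochastic dominance among symmetric distributions when $\lambda\le1$. We determine how far this bound can be improved, or symmetry dispensed with, in a market with $T$ scenarios. A market is the linear span of the constants and of $n$ returns with nonsingular covariance matrix. The supremum of the consistent trade-off coefficients, over all such markets and all scenario probabilities, is $1/\sqrt{2n+1-T}$ for $n<T\le2n$, and is infinite for $T>2n$. For $T\le2n$ we prove three further results. The coefficient one is consistent only when the scenarios form $n$ mirror pairs. For almost every table of returns, the known bound for bounded distributions is optimal within the factor $(2+\frac12\ln(1/p_*))^{1/2}$, where $p_*$ is the smallest scenario probability. For equally likely scenarios, every coefficient above $1/\sqrt{2n+1-T}$ violates even first degree dominance.

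*Keywords:* Stochastic dominance; Mean-risk model; Portfolio optimization; Scenario generation; Lower bounds

## 1. Introduction

A criterion for choice under risk should not rank an outcome above another that every risk-averse decision maker prefers. The mean–standard deviation criterion fails this test in general, so its use has to be justified by restricting the outcomes compared.

Ogryczak and Ruszczyński (1999), cited below as OR, showed that semideviations need no such restriction when the trade-off coefficient is at most one. For the standard deviation they gave two sufficient conditions. The criterion $\mu-\lambda\sigma$ is consistent with second degree stochastic dominance (SSD) for $\lambda\le1$ if the distributions are symmetric (OR, Proposition 10). It is consistent for $\lambda\le1/h$ if no outcome lies more than $h$ standard deviations above its mean (OR, Proposition 11).

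These guarantees are far apart when applied to all portfolios of $n$ assets. With short positions allowed one always has $h\ge\sqrt n$, so the second guarantee deteriorates as assets are added. The first does not deteriorate, but it requires $2n$ scenarios, whereas $n+1$ suffice to reproduce given means and covariances. We ask whether some other design of the scenarios can do better.

Earlier work treats different aspects of the problem. Dybvig and Ingersoll (1982) studied the failure of mean–variance pricing in complete markets. Maccheroni et al. (2009) described the domain on which mean–variance preferences are monotone and modified the preferences outside it; see also Černý (2020). Chamberlain (1983) characterized the markets in which mean and variance determine portfolio distributions. Shalit and Yitzhaki (1994) and Post (2003) gave tests for whether a given portfolio can be improved for all risk averters. We know of no earlier lower bound on the number of scenarios needed for consistency in arbitrary incomplete markets. The nearest analogue is the bound of $2n$ nodes for third degree cubature with a centrally symmetric measure (see Möller, 1976), which assumes moment identities that are not imposed here.

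Our main result is that the best trade-off bound for $n$ assets and $T$ scenarios is

$$
\alpha^*(n,T)=\begin{cases}\dfrac1{\sqrt{2n+1-T}},& n<T\le2n,\\[2mm] +\infty,& T\ge2n+1.\end{cases}\tag{1}
$$

Here consistency is required on the whole span of the returns and the constants, and the supremum is over both returns and probabilities. Thus any fixed positive coefficient requires $2n-O(1)$ scenarios. For instance, no model of 49 assets on 60 scenarios is consistent at $\lambda=0.17$.

Section 2 fixes the notation, and Section 3 introduces our tool, locking sets of scenario pairs. Section 4 proves (1). The remaining results assume $T\le2n$. Section 5 gives a converse of OR's theorem on symmetric distributions. Section 6 shows that their theorem on bounded distributions is nearly optimal for almost all data. Section 7 treats first degree dominance.

## 2. Stochastic dominance and scenario markets

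Let the scenarios $1,\dots,T$ have probabilities $p_t>0$. Random variables are vectors in $\mathbb R^T$, with inner product $\langle X,Y\rangle=E[XY]$, mean $\mu_X$ and standard deviation $\sigma_X$. A variable is *standardized* if its mean is zero and its variance is one. We put $e_t=\mathbf 1_{\{t\}}/p_t$, so that $\langle e_t,X\rangle=X(t)$ and $E[e_t]=1$.

We write $X\succeq_{\rm SSD}Y$ if $E(\eta-X)_+\le E(\eta-Y)_+$ for all real $\eta$. Equivalently, $E\psi(X)\le E\psi(Y)$ for every convex nonincreasing function $\psi$. In particular, dominance implies $\mu_X\ge\mu_Y$. We write $X\succ_{\rm SSD}Y$ if, in addition, the reverse relation fails.

Let $R_1,\dots,R_n$, $n\ge1$, be returns with a nonsingular covariance matrix. The *market* is

$$V=\operatorname{span}\{1,R_1,\dots,R_n\}.$$

It has dimension $n+1$, so $T>n$. It does not depend on the expected returns. By changing the basis of $V$, one can give the returns any mean vector and any nonsingular covariance matrix.

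The *trade-off bound* $\alpha(V)$ is the supremum of those $\lambda\ge0$ for which

$$X\succeq_{\rm SSD}Y\ \Rightarrow\ \mu_X-\lambda\sigma_X\ge\mu_Y-\lambda\sigma_Y\qquad\text{for all }X,Y\in V.\tag{2}$$

This is OR's notion of consistency, restricted to $V$. Since dominance orders the means, (2) holds exactly for $0\le\lambda\le\alpha(V)$. We define $\alpha^*(n,T)$ as the supremum of $\alpha(V)$ over all probabilities and all markets with $n$ assets and $T$ scenarios.

Throughout the paper,

$$W=\{X\in V:\mu_X=0\},\qquad U=V^\perp,\qquad k=T-n-1,\qquad d=n-k=2n+1-T.$$

Thus $\dim W=n$ and $\dim U=k$. Nonzero elements of $W$ or $U$ have mean zero and are therefore nonconstant.

We use two elementary properties repeatedly.

**P1.** *If $X$ and $Y$ are nonconstant, there are scenarios $s,t$ with $X(s)\ne X(t)$ and $Y(s)\ne Y(t)$.*

Indeed, choose $s,t$ with $X(s)\ne X(t)$. If $Y(s)=Y(t)$, choose $r$ with $Y(r)\ne Y(s)$. One of the pairs $\{r,s\}$, $\{r,t\}$ has the required property.

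**P2.** *A space of centered variables of dimension $m\ge1$ contains a standardized $z$ with $z(t)\ge\sqrt m$ for some $t$.*

Indeed, an orthonormal basis satisfies $E\sum_i z_i^2=m$. Choose $t$ with $\sum_i z_i(t)^2\ge m$ and normalize $\sum_i z_i(t)z_i$.

Let $h(V)$ be the largest value taken by a standardized element of $V$. OR's Proposition 11 and property P2 give, respectively,

$$\alpha(V)\ge1/h(V),\qquad h(V)\ge\sqrt n.\tag{3}$$

## 3. Locking sets

Raising an outcome that lies more than $1/\lambda$ standard deviations above the mean lowers $\mu-\lambda\sigma$. In an incomplete market there may be no trade that raises this outcome alone. We shall find a portfolio at which the unavoidable side effects are improvements in the sense of SSD and have almost no effect on the variance.

For a set $F$ of pairs of scenarios, let

$$W_F=\{X\in W: X(s)=X(r)\text{ for all }\{s,r\}\in F\},$$

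and define $U_F$ in the same way. Call $F$ *admissible* if

$$\dim W_F=n-|F|\quad\text{and}\quad\dim U_F=k-|F|.$$

This means that the functionals $X\mapsto X(s)-X(r)$, $\{s,r\}\in F$, are linearly independent both on $W$ and on $U$. Subsets of admissible sets are admissible.

An admissible set of $k$ pairs is called *locking*. For such a set, $U_F=\{0\}$ and $\dim W_F=d$. Finding one is a matroid intersection problem (Edmonds, 1970), but here a greedy choice suffices.

**Proposition 1.** *If $T\le2n$, a locking set exists.*

**Proof.** The empty set is admissible. Let $F$ be admissible with $|F|<k$. Since $k<n$, there are nonzero $X\in W_F$ and $u\in U_F$. By P1, both take different values on some pair of scenarios. Adding that pair to $F$ lowers both dimensions by one. Repeat until $|F|=k$. □

**Proposition 2.** *Let $F$ be locking, let $z\in W_F$ be standardized, and suppose that $\lambda>0$ and $\lambda z(t)>1$. Then there are a standardized $Y\in W$ and a variable $D\in V$ such that*

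$$\mu_D=1,\qquad\lambda\langle D,Y\rangle>1,\qquad Y+\varepsilon D\succ_{\rm SSD}Y\quad\text{for all small }\varepsilon>0.\tag{4}$$

*Moreover, (2) fails for this $\lambda$.*

**Proof.** The $k$ difference functionals of $F$ form a basis of the dual space of $U$. The functional $u\mapsto u(t)$ is therefore a linear combination of them. Hence there are coefficients $c_{sr}$ for which

$$D=e_t+\sum_{(s,r)\in F}c_{sr}(e_s-e_r)$$

is orthogonal to $U$, that is, $D\in V$. Orient each pair so that $c_{sr}\ge0$. We have $\mu_D=1$. Since $z\in W_F$, we also have $\langle D,z\rangle=z(t)$.

The same functionals are independent on $W$. So there is $w\in W$ with $w(s)-w(r)=-1$ for every oriented pair $(s,r)\in F$. Let $Y$ be the standardization of $z+\delta w$. For small $\delta>0$,

$$\lambda\langle D,Y\rangle>1\quad\text{and}\quad Y(s)<Y(r)\quad\text{for all }(s,r)\in F.$$

Fix such a $\delta$ and add the terms $\varepsilon c_{sr}(e_s-e_r)$ to $Y$ one at a time. For small $\varepsilon$, the strict order within every pair persists at every step. Each step moves the two outcomes of a pair toward each other without changing the mean, so it cannot increase the expectation of a convex function. These are mean-preserving contractions in the sense of Rothschild and Stiglitz (1970). Finally, adding $\varepsilon e_t$ raises one outcome and strictly raises the mean. This proves (4).

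Put $X=Y+\varepsilon D$. The Cauchy–Schwarz inequality gives $\sigma_X\ge\langle X,Y\rangle=1+\varepsilon\langle D,Y\rangle$. Therefore

$$\mu_X-\lambda\sigma_X\le-\lambda+\varepsilon\bigl(1-\lambda\langle D,Y\rangle\bigr)<-\lambda=\mu_Y-\lambda\sigma_Y.\qquad\square$$

Applying the proposition to $\pm X/\sigma_X$ gives the following inequality.

**Corollary 1.** *If $T\le2n$ and $F$ is locking, then $\alpha(V)\,|X(t)|\le\sigma_X$ for all $X\in W_F$ and all $t$.*

## 4. The best trade-off bound

To match this obstruction we need a sufficient condition that combines symmetry with boundedness. Let $L\ge0$. We say that a nonconstant variable with standardization $z$ has *symmetric tails beyond $L$* if $(z-L)_+$ and $(-z-L)_+$ have the same distribution.

**Proposition 3.** *Let $X$ have standardization $z$ and symmetric tails beyond $L$. Let $Y$ be constant or have symmetric tails beyond the same $L$. Then*

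$$X\succeq_{\rm SSD}Y\ \Rightarrow\ \sigma_X-\sigma_Y\le(\mu_X-\mu_Y)\,E\max\{|z|,L\}.$$

**Proof.** Consider the convex nonincreasing function

$$\psi(x)=\tfrac12(L-x)_+^2+\tfrac12(-L-x)_+^2.$$

Its expectation is a sum of two areas in OR's Outcome–Risk diagram. We have

$$\psi(x)=\tfrac12(x-L)^2-\tfrac12(x-L)_+^2+\tfrac12(-x-L)_+^2,\qquad\psi'(x)=x-\max\{|x|,L\}.$$

Symmetry of the tails makes the last two terms of $\psi$ cancel in expectation. It also gives $E[z(|z|-L)_+]=0$. Hence

$$E\psi(z)=\tfrac12(1+L^2),\qquad E[z\psi'(z)]=1,\qquad E\psi'(z)=-E\max\{|z|,L\}.$$

Suppose that $Y$ is nonconstant. The first identity then holds for its standardization too. Dominance and convexity give

$$
0\ge E\psi\!\left(\frac{X-\mu_Y}{\sigma_Y}\right)-E\psi(z)
\ge\frac1{\sigma_Y}E\Bigl[\psi'(z)\bigl((\sigma_X-\sigma_Y)z+\mu_X-\mu_Y\bigr)\Bigr].
$$

Substituting the other two identities proves the assertion.

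If $Y$ is constant, then $Y\succeq_{\rm SSD}Y+\tau z$ for every $\tau>0$. Apply the result to $X$ and $Y+\tau z$, and let $\tau\to0$. □

For $L=0$ this recovers OR's Proposition 10, because $E|z|\le1$. We can now prove the main result.

**Proposition 4.** *Every market with $n<T\le2n$ satisfies*

$$\alpha(V)\le\frac1{\sqrt{2n+1-T}}.$$

*For each such $n$ and $T$, suitable markets and probabilities bring $\alpha(V)$ arbitrarily close to this bound. For $T\ge2n+1$, they make $\alpha(V)$ arbitrarily large. Thus (1) holds.*

**Proof.** *The upper bound.* Choose a locking set $F$. By P2, the space $W_F$ contains a standardized $z$ with $z(t)\ge\sqrt d$ for some $t$. Apply Corollary 1.

*The construction for $T\le2n$.* Note that $T=(d+1)+2k$ and $n=d+k$. Take $d+1$ *heavy* scenarios, each of probability $(1-\varepsilon)/(d+1)$, and $k$ pairs of *light* scenarios, each scenario having probability $\varepsilon/(2k)$. If $k=0$, there are no light scenarios and we put $\varepsilon=0$.

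Let $W$ consist of the vectors that sum to zero on the heavy scenarios and take opposite values within each light pair. Its dimension is $d+k=n$. Let $V$ be the span of $W$ and the constants.

If $z\in W$ is standardized and $t$ is heavy, the zero-sum condition and the Cauchy–Schwarz inequality give

$$z(t)^2\le\frac d{d+1}\sum_{s\ {\rm heavy}}z(s)^2\le\frac d{1-\varepsilon}.$$

Thus $z$ has symmetric tails beyond $L=\sqrt{d/(1-\varepsilon)}$. Moreover,

$$E\max\{|z|,L\}\le L+E\bigl[|z|\mathbf 1_{\rm light}\bigr]\le L+\sqrt\varepsilon.$$

Implication (2) is immediate when $X$ is constant. Proposition 3 therefore gives $\alpha(V)\ge1/(L+\sqrt\varepsilon)$, which tends to $1/\sqrt d$ as $\varepsilon\to0$.

*The construction for $T\ge2n+1$.* Take $n$ light pairs of total probability $\varepsilon$. Let $W$ consist of the vectors that take opposite values within each pair and vanish elsewhere. Every standardized $z\in W$ is symmetric and satisfies $E|z|\le\sqrt\varepsilon$. Proposition 3 with $L=0$ gives $\alpha(V)\ge\varepsilon^{-1/2}$. □

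**Corollary 2.** *A market of $n$ assets satisfying (2) with $\lambda>0$ has at least $2n+1-\lambda^{-2}$ scenarios. With freely chosen probabilities, such a market exists whenever $T>\max\{n,\,2n+1-\lambda^{-2}\}$.*

The obstruction also affects optimal portfolios.

**Corollary 3.** *Fix the probabilities and the centered returns of a market with $T\le2n$. Allow short sales and a riskless asset. For every $\lambda>1/\sqrt d$ there are expected excess returns for which the maximal Sharpe ratio is $\lambda$ and every risky mean–variance efficient portfolio is strictly SSD dominated by a portfolio of the same cost.*

**Proof.** Proposition 1, P2 and Proposition 2 supply $Y$ and $D$ satisfying (4). Give asset $i$ the expected excess return $\lambda\langle R_i,Y\rangle$. The attainable excess returns are then $x+\lambda\langle x,Y\rangle$, $x\in W$. The maximal Sharpe ratio is $\lambda$, and the risky efficient excess returns are the positive multiples of $Y+\lambda$.

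The choice $x=Y+\varepsilon(D-1)$ yields

$$Y+\lambda+\varepsilon D+\varepsilon\bigl(\lambda\langle D,Y\rangle-1\bigr),$$

which strictly dominates $Y+\lambda$ by (4). Positive scaling preserves dominance. □

Semideviations behave very differently. Take $T=n+2$, and let $W$ consist of all centered variables vanishing on one scenario of probability $1-\varepsilon$. For $q=1,2$ put $r_X=\|(\mu_X-X)_+\|_q$. If $X,Y\in V$ and $X\succeq_{\rm SSD}Y$, then

$$r_X\le\|(\mu_Y-X)_+\|_q+(\mu_X-\mu_Y)P\{X<\mu_X\}^{1/q}\le r_Y+\varepsilon^{1/q}(\mu_X-\mu_Y).$$

Thus $n+2$ scenarios permit arbitrarily large coefficients for either semideviation. The standard deviation needs $2n+1$ scenarios for any coefficient above one.

## 5. Symmetry as the extremal case

Call a market *antithetic* if its scenarios split into $n$ pairs, the two scenarios of each pair are equally likely, and every element of $W$ takes opposite values on them. Different pairs may have different probabilities. All portfolios of an antithetic market are symmetric. We show that for $T\le2n$ no other market satisfies the conclusion of OR's Proposition 10.

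**Proposition 5.** *Let $T\le2n$. Then (2) holds with $\lambda=1$ if and only if the market is antithetic.*

**Proof.** Sufficiency follows from symmetry. Conversely, suppose that $\alpha(V)\ge1$. Proposition 4 gives $T=2n$, so $d=1$ and $k=n-1$.

For every locking set $F$, the space $W_F$ is a line. Call its standardized elements *locked*. By Corollary 1, a locked vector $z$ satisfies $|z|\le1$. Since $Ez^2=1$,

$$\text{every locked vector takes only the values }\pm1.\tag{5}$$

Put $A=W^\perp=\operatorname{span}\{1\}\oplus U$, a space of dimension $n$. We claim that, under pointwise multiplication,

$$zW=A\qquad\text{for every locked }z.\tag{6}$$

Let $z\in W_F$ be locked. Fix $f\in F$ and put $G=F\setminus\{f\}$. Then $W_G$ is a plane containing $z$, and $U_G$ is a line, spanned by some $u$. If both $z$ and $u$ take different values on a pair, adding that pair to $G$ gives a locking set. Such a pair exists by P1. Let $y_f$ be a locked vector of the resulting set. It is constant on the added pair, so $y_f\ne\pm z$, and $z,y_f$ form a basis of $W_G$.

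Both vectors have mean zero and satisfy (5). Hence opposite sign patterns of $(z,y_f)$ have equal probabilities. Since $y_f\ne\pm z$, all four patterns occur.

Take any scenarios $s,t$ with patterns $(1,1)$ and $(-1,-1)$. If $u(s)\ne u(t)$, adding $\{s,t\}$ to $G$ gives a locking set whose line is spanned by $z-y_f$. That vector vanishes at $s$, contradicting (5). Thus $u$ is constant on $\{zy_f=1\}$. The same argument with $z+y_f$ shows that $u$ is constant on $\{zy_f=-1\}$. As $u$ is nonconstant,

$$zy_f\in\operatorname{span}\{1,u\}\subseteq A.$$

The vector $y_f$ is constant on every pair of $F$ except $f$. It is not constant on $f$, because it does not belong to $W_F$. It follows that $z$ and the $n-1$ vectors $y_f$ form a basis of $W$. Since also $z^2=1\in A$, we obtain $zW\subseteq A$. The dimensions agree, which proves (6).

Now apply (6) to both $z$ and $y_f$:

$$(zy_f)A=(zy_f)(y_fW)=zW=A.$$

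The vectors $1$ and $zy_f$, $f\in F$, span $A$. Hence $A$ is closed under multiplication. An $n$-dimensional algebra of real functions on a finite set that contains the constants consists of all functions constant on the blocks of some partition into $n$ blocks.

Consequently, $W=A^\perp$ consists of the vectors with conditional mean zero on each block. Since $z\in W$ vanishes nowhere, no block is a singleton. There are $2n$ scenarios, so every block is a pair. Finally, $z$ has values $\pm1$ and conditional mean zero on each pair, so the two probabilities are equal. The market is antithetic. □

## 6. Markets in general position

The markets constructed in Section 4 rely on exact relations between scenarios. Without such relations the obstruction is stronger.

Let $T\le2n$. Say that a market is in *general position* if every set of $k$ pairs forming a graph without cycles is locking. For fixed probabilities, this holds for all return tables $(R_i(t))$ outside the zero set of a nonzero polynomial, and hence for almost every table (Appendix A.1).

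**Proposition 6.** *Let $T\le2n$ and $p_*=\min_t p_t$. Every market in general position satisfies*

$$\frac1{h(V)}\le\alpha(V)\le\frac{K}{h(V)}\le\frac K{\sqrt n},\qquad K=\sqrt{2+\tfrac12\ln(1/p_*)}.$$

**Proof.** By (3), only the middle inequality needs proof. Choose a standardized $z\in W$ whose maximum is $h(V)$, and number the scenarios so that $z(1)\le\dots\le z(T)$. The polyhedral cone

$$C=\{X\in W:X(1)\le\dots\le X(T)\}$$

contains no line. Therefore $z=\sum_j y_j$, where each $y_j$ lies on an extreme ray of $C$.

On an extreme ray, at least $n-1\ge k$ of the defining inequalities are equalities. The corresponding pairs are edges of a path, so any $k$ of them form a locking set. Corollary 1 applies to each $y_j$ and gives

$$\alpha(V)h(V)=\alpha(V)\sum_j y_j(T)\le\sum_j\sigma_{y_j}.$$

Let $q_t=p_1+\dots+p_t$ and $v(q)=\sqrt{q(1-q)}$. Define the linear functional

$$N(X)=\sum_{t=1}^{T-1}v(q_t)\bigl(X(t+1)-X(t)\bigr).$$

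Up to a constant, each $X\in C$ is a combination of the indicators of $\{t+1,\dots,T\}$ with the nonnegative coefficients $X(t+1)-X(t)$. These indicators have standard deviations $v(q_t)$. The triangle inequality gives $\sigma_X\le N(X)$ on $C$, and hence

$$\sum_j\sigma_{y_j}\le\sum_jN(y_j)=N(z).$$

Appendix A.2 shows that $N(z)\le K$. □

For up to 1000 equally likely scenarios, $K<2.34$. In that range, with $T\le2n$, OR's bound $1/h(V)$ is within this factor of the true value for almost every table.

**Corollary 4.** *An antithetic market with $2n$ equally likely scenarios has trade-off bound one. Almost every perturbation of its return table, however small, has trade-off bound at most $\sqrt{(2+\frac12\ln(2n))/n}$.*

## 7. Equally likely scenarios and first degree dominance

With equal probabilities, the upper bound of Proposition 4 does not depend on risk aversion.

**Proposition 7.** *Let the scenarios be equally likely, let $T\le2n$, and let $\lambda>1/\sqrt{2n+1-T}$. There are $X,Y\in V$ such that the list of outcomes of $X$ is obtained from that of $Y$ by raising one entry and reordering, but*

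$$\mu_X-\lambda\sigma_X<\mu_Y-\lambda\sigma_Y.$$

**Proof.** We first find a permutation matrix $\Pi$ with $V+\Pi V=\mathbb R^T$. Let $P_U$ be the orthogonal projection onto $U$. Choose $\Pi$ to maximize the rank of the map $M=P_U\Pi:W\to U$. It suffices to show that this rank is $k$.

Suppose it is smaller. Then there are a nonzero $x\in W$ with $Mx=0$ and a nonzero $u\in U$ orthogonal to the range of $M$. By P1, both $\Pi x$ and $u$ take different values on some pair $\{s,t\}$. Put $b=\mathbf 1_{\{s\}}-\mathbf 1_{\{t\}}$. Following $\Pi$ by the transposition of $s$ and $t$ replaces $M$ by

$$M'w=Mw-\bigl((\Pi w)(s)-(\Pi w)(t)\bigr)P_Ub.$$

Taking $w=x$ shows that the range of $M'$ contains $P_Ub$. It therefore contains the range of $M$ as well. But $\langle u,P_Ub\rangle\ne0$, so $P_Ub$ is outside the range of $M$. This contradicts maximality.

It follows that $\dim(V\cap\Pi V)=2(n+1)-T=d+1$. The centered elements of this intersection form a space of dimension $d$. By P2, it contains a standardized $z$ with $z(t)\ge\sqrt d$ for some $t$. Write $e_t=A+\Pi B$ with $A,B\in V$, and put

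$$Y=z-\varepsilon A,\qquad X=\Pi^{-1}z+\varepsilon B.$$

Both variables belong to $V$, and $\Pi X=Y+\varepsilon e_t$.

Let $z_\varepsilon$ be the standardization of $Y$. Then $\mu_X=\mu_Y+\varepsilon$ and

$$\sigma_X\ge\langle\Pi X,z_\varepsilon\rangle=\sigma_Y+\varepsilon z_\varepsilon(t).$$

For small $\varepsilon>0$ we have $\lambda z_\varepsilon(t)>1$, which proves the assertion. □

The reordering is essential: scenario-by-scenario comparisons cannot give the threshold $2n$. By Kashin's (1977) theorem, for each $\theta<1$ there is a constant $C_\theta$ with the following property. For all large $T$, the variables on $T$ equally likely scenarios contain a subspace of dimension at least $\theta T$ on which $\|X\|_2\le C_\theta E|X|$.

Take $W$ to be the centered elements of that subspace, so that $n\ge\theta T-1$. If $X,Y\in V$ and $Z=X-Y\ge0$, then

$$\sigma_X-\sigma_Y\le\sigma_Z\le C_\theta E|Z-\mu_Z|\le2C_\theta\mu_Z.$$

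Thus monotonicity in each scenario holds with the fixed coefficient $1/(2C_\theta)$. For $\theta>1/2$, Proposition 7 shows that the same markets violate first degree dominance at coefficients of order $T^{-1/2}$.

## 8. Concluding remarks

On a full linear market, no design of the scenarios saves more than $\lambda^{-2}-1$ of the $2n$ scenarios used by symmetry, for a given coefficient $0<\lambda\le1$. At $\lambda=1$ there is no saving, and antithetic markets are the only minimal designs. For large $n$ and equal probabilities, their guarantee is lost under almost every perturbation. Semideviations retain the coefficient one on every market, which adds to the case for using them.

The results have two limits. First, they concern the whole market $V$. A restricted feasible set, such as the long-only portfolios for one fixed vector of expected returns, may admit larger coefficients. Second, the constructions proving (1) generally use unequal probabilities. With equal probabilities, $h(V)\le\sqrt{T-1}$, so for $T\le2n$ every market satisfies

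$$(T-1)^{-1/2}\le\alpha(V)\le(2n+1-T)^{-1/2}.$$

This determines the order of $\alpha(V)$ when $T\le(2-\delta)n$ for fixed $\delta>0$. We have not determined the best order for equally likely scenarios when $T$ is just below $2n$ and the market is not in general position.

## Appendix A

### A.1. General position holds almost everywhere

Fix a set $F$ of $k$ pairs without cycles. The vectors $e_s-e_r$, $\{s,r\}\in F$, are linearly independent and have mean zero.

The condition $U_F=\{0\}$ says that these vectors, together with $1,R_1,\dots,R_n$, form a basis of $\mathbb R^T$. Their determinant is a polynomial in the returns. It is not identically zero, because $1$ and the $k$ difference vectors can be completed to a basis.

The condition $\dim W_F=n-k$ says that the $k\times n$ matrix with entries $R_i(s)-R_i(r)$ has rank $k$. Its first $k\times k$ minor is not identically zero, because $R_1,\dots,R_k$ can be chosen dual to the difference vectors.

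The product of these polynomials over the finitely many sets $F$ is nonzero. Outside its zero set, the market is in general position. □

### A.2. The estimate $N(z)\le K$

This is a form of the standard comparison between the Lorentz norm $L_{2,1}$ and the $L_2$ norm. Put $q_0=0$. Summation by parts and the Cauchy–Schwarz inequality give, for standardized $z$,

$$N(z)^2=\left(\sum_{t=1}^Tz(t)\bigl(v(q_{t-1})-v(q_t)\bigr)\right)^2\le\sum_{t=1}^T\frac{\bigl(v(q_t)-v(q_{t-1})\bigr)^2}{p_t}.$$

The first and last terms equal $1-p_1$ and $1-p_T$. Every other term is at most $\int_{q_{t-1}}^{q_t}v'(q)^2\,dq$. Since $v'(q)^2\le1/(4q(1-q))$,

$$N(z)^2\le2+\int_{p_*}^{1-p_*}\frac{dq}{4q(1-q)}\le2+\frac12\ln\frac1{p_*}.\qquad\square$$

## References

Černý, A., 2020. Semimartingale theory of monotone mean–variance portfolio allocation. Mathematical Finance 30, 1168–1178.

Chamberlain, G., 1983. A characterization of the distributions that imply mean–variance utility functions. Journal of Economic Theory 29, 185–201.

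Dybvig, P.H., Ingersoll, J.E., 1982. Mean-variance theory in complete markets. Journal of Business 55, 233–251.

Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach, New York, pp. 69–87.

Kashin, B.S., 1977. Diameters of some finite-dimensional sets and classes of smooth functions. Mathematics of the USSR-Izvestiya 11, 317–333.

Maccheroni, F., Marinacci, M., Rustichini, A., Taboga, M., 2009. Portfolio selection with monotone mean-variance preferences. Mathematical Finance 19, 487–521.

Möller, H.M., 1976. Kubaturformeln mit minimaler Knotenzahl. Numerische Mathematik 25, 185–200.

Ogryczak, W., Ruszczyński, A., 1999. From stochastic dominance to mean-risk models: Semideviations as risk measures. European Journal of Operational Research 116, 33–50.

Post, T., 2003. Empirical tests for stochastic dominance efficiency. Journal of Finance 58, 1905–1931.

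Rothschild, M., Stiglitz, J.E., 1970. Increasing risk: I. A definition. Journal of Economic Theory 2, 225–243.

Shalit, H., Yitzhaki, S., 1994. Marginal conditional stochastic dominance. Management Science 40, 670–684.
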